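\documentclass[11pt, a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ent}{\operatorname{ent}}
\newcommand{\brun}{b_{\mathrm{run}}}
\newcommand{\bstore}{b_{\mathrm{store}}}

\title{A Tight Memory Bound for Selective\\ State Space Models at Every Sequence Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A deployed Mamba model rounds its state after each token and continues from the rounded
value for as long as the stream lasts. The usual bounds on the resulting error grow with the length
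or with the memory time of the slowest cell, and they do not say what a better quantiser could
achieve. In this paper, we determine how many bits the state needs. For a Mamba-2 head whose state
matrix has smaller side $r$, storing one state to root-mean-square accuracy $\varepsilon$ takes
$\log_2(1/(\varepsilon\sqrt r))$ bits per cell. We prove that keeping the state this accurate at
every length, with no lower bound on the timescale, takes twice as many. Both counts are exact up
to an absolute additive constant, and the lower bounds hold against every randomised algorithm,
including those that code all cells jointly. We then show that stochastic rounding to $b$ bits
attains the optimal order of error, $2^{-b/2}$, at the output of a whole network of scans and
attention layers, again at every length. If the network generates its own input, the extra
precision needed is at most doubly logarithmic in the range of the timescale. No such guarantee
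exists for the delta rule of Gated DeltaNet, where every algorithm needs nearly $\log_2 T$ bits per
cell at length $T$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A selective state space model such as Mamba \citep{gu2023mamba,dao2024ssd} serves a stream by
reading and rewriting a state of fixed size. That state is held in finitely many bits, and too few
bits do measurable harm. Rounding it to the nearest bfloat16 value makes reasoning models run longer
and lose accuracy \citep{weng2026lost,qin2026stall}. We ask how many bits keep the state accurate at
every length, when the quantiser may be any algorithm at all.

Our starting point is the cell bound of Humphries and Midgley \citep{humphries2026log}. They show
that a relative change of the timescale moves the state by an amount that depends neither on the
length nor on a floor, a positive lower bound on the timescale. Their theorem is about real
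arithmetic. As they point out in their Section~7, the standard estimate of the rounding error is
inversely proportional to the floor, which is about $10^{-21}$ on one of their models, and the
theorem does not cover the scan that a machine computes.

Our main result, Theorem~\ref{thm:head}, gives the memory needed for a Mamba-2 head of any shape.
If $\Lambda$ bits per cell are needed to store one state to a given accuracy, then
$2\Lambda \pm O(1)$ bits per cell are necessary and sufficient to maintain that accuracy along every
stream. The length and the floor do not enter. With $b$ bits per cell, the best possible worst-case
error is therefore of order $2^{-b/2}$. Rotations, adaptive scales, low-rank factors, buffered
tokens and dithers cannot improve this order.

The lower bound follows the algorithm's best estimate of a running sum and shows that this estimate
must be resolved far more finely than the accuracy that is asked for. We measure its resolution by a
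smoothed entropy, a potential that Wu, Wang and Deng \citep{wu2026cost} use for streaming mean
estimation. With increments of one size, this potential allows a constant loss at each of about
$\Lambda$ scales, and the total loss is as large as the term we want to prove. We use an input that
holds each value for a random time. The holding times have a bounded mean but a heavy tail, and the
losses over the scales then form a geometric series.

We next pass from one head to a network. Theorem~\ref{thm:network} bounds the output error of a
network of scans, attention layers and local maps whose states are rounded stochastically. The bound
is of order $2^{-b/2}$ at every length and needs no floor. Rounding noise in one layer perturbs the
timescales of the next, and it is not small at all steps of a long stream. The cell bound
of~\citep{humphries2026log} therefore does not apply as stated, and we prove a version for moments.
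This version also covers generation, where later tokens depend on earlier rounding errors.

These guarantees are specific to the convex update of Mamba. Theorem~\ref{thm:delta} shows that the
memory needed for the gated delta rule \citep{yang2025gated} grows without bound with the length,
even though its transitions never expand the state. Table~\ref{tab:results} collects the results.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{@{}llll@{}}
\toprule
Recurrence & Guarantee & Bits per cell & Result \\
\midrule
Mamba head & one stored state & $\log_2\frac{1}{\varepsilon\sqrt r} \pm O(1)$ & Theorem~\ref{thm:head} \\[2pt]
Mamba head & each step, every length & $2\log_2\frac{1}{\varepsilon\sqrt r} \pm O(1)$ & Theorem~\ref{thm:head} \\[2pt]
Mamba head, $d = 1$ & all $T$ steps at once & $\Theta(\log\log T)$ & Section~\ref{sec:stronger} \\[2pt]
Mamba head, $d = 1$ & deterministic, length $T$ & $\Theta(\log T)$ & Section~\ref{sec:stronger} \\[2pt]
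Delta rule & each step, length $T$ & $\ge (1 - \frac1d)\log_2\frac{T}{d\varepsilon} - O(1)$ & Theorem~\ref{thm:delta} \\[2pt]
 & & $\le \log_2\frac{T}{\varepsilon} + 2$ & \\
\bottomrule
\end{tabular}
\caption{Memory needed for a $P \times d$ state with $r = \min(P, d)$ at accuracy $\varepsilon$. The
  third and fourth rows are for a fixed head and a fixed small entrywise accuracy as
  $T \to \infty$, and their lower bounds rest on a theorem of Wang \citep{wang2024counting}.}
\label{tab:results}
\end{table}

Section~\ref{sec:setting} defines heads and streaming algorithms. Section~\ref{sec:head} proves the
main theorem, Section~\ref{sec:network} treats networks and Section~\ref{sec:delta} treats the delta
rule. Three shorter proofs are in Appendix~\ref{app:proofs}.

\section{Setting}
\label{sec:setting}

\subsection{Cells and heads}

Following \citep{humphries2026log}, a cell is the scalar recurrence
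\begin{equation}
\label{eq:cell}
  h_t = (1 - w_t)\, h_{t-1} + w_t\, c_t, \qquad w_t = 1 - e^{-\lambda\Delta_t}, \qquad h_0 = 0,
\end{equation}
with decay rate $\lambda > 0$, timescale $\Delta_t > 0$, input weight $w_t$ and equilibrium $c_t$.
The normalisation at the start of a Mamba block bounds the equilibria. We divide by this bound, so
that $|c_t| \le 1$ and $|h_t| \le 1$. The update in Mamba's released code also has this form when the
timescale is bounded above \citep[Section~3.4]{humphries2026log}.

In Mamba-2 the cells are grouped into heads \citep{dao2024ssd}. A head has $P$ channels and $d$ state
indices, and its $N = Pd$ cells share one input weight. Its state is the matrix
\begin{equation}
\label{eq:head}
  H_t = (1 - w_t)\, H_{t-1} + w_t\, u_t B_t^{\top}, \qquad u_t \in [-1,1]^P,\quad B_t \in [-1,1]^d,
  \qquad H_0 = 0 .
\end{equation}
We put $r = \min(P, d)$. We write $\cK$ for the convex hull of the matrices $uB^{\top}$ in which $u$
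and $B$ are sign vectors. It contains $0$ and every write $u_tB_t^{\top}$, so it contains every
state. Conversely, suitable weights bring the state arbitrarily close to any point of $\cK$.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. The letter $C$ denotes an absolute
constant that may change from line to line.

\subsection{Streaming algorithms}

A streaming algorithm reads one input at each step, which for a head is
$(\lambda\Delta_t, u_t, B_t)$. It computes its new memory state from the old one and the input, and
it computes an estimate $\hat H_t$ from the new memory state. Both maps are arbitrary measurable
functions. They may depend on $t$ and on a random seed of unlimited length, and we charge for
neither. The algorithm uses $b$ bits per cell if it has at most $2^{bN}$ memory states at each step.
The number $b$ need not be an integer.

The algorithm has accuracy $\varepsilon$ up to length $T$ if
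\begin{equation}
\label{eq:accuracy}
  \E\,\|\hat H_t - H_t\|^2 \le N\varepsilon^2
\end{equation}
for every $t \le T$ and every input sequence fixed in advance. We write $\brun(\varepsilon)$ for the
infimum of $b$ over algorithms with accuracy $\varepsilon$ at every length. We write
$\bstore(\varepsilon)$ for the corresponding infimum when an encoder sees a matrix $H \in \cK$ and
chooses one memory state for it.

\section{The memory of a head at every length}
\label{sec:head}

Theorem~\ref{thm:head} says that running a head costs twice as many bits as storing its state.

\begin{theorem}[Memory of a head]
\label{thm:head}
Let $P, d \ge 1$, let $0 < \varepsilon \le r^{-1/2}$ and put
$\Lambda = \log_2(1/(\varepsilon\sqrt r))$. Then
\[
  |\bstore(\varepsilon) - \Lambda| \le C
  \qquad\text{and}\qquad
  |\brun(\varepsilon) - 2\Lambda| \le C .
\]
The lower bound on $\brun$ already holds when $\lambda\Delta_t$ is any known constant
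$x \le \varepsilon^2$ and accuracy is required only up to length $1/x$.
\end{theorem}

We first prove a lower bound for running sums, then reduce it to the head and finally give an
algorithm that matches it.

\subsection{The smoothing lemma}

Let $U_0, U_1, \dots$ be independent square-integrable random vectors in $\R^N$ with partial sums
$S_j = U_0 + \dots + U_j$. Let $m_0 = f_0(U_0)$ and $m_j = f_j(m_{j-1}, U_j)$ be memory states, each
with at most $2^{bN}$ values. We write $\ent$ for differential entropy in nats and $G$ for an
independent standard Gaussian vector, and we put
\[
  Y_j = \E[S_j \mid m_j], \qquad V_j = \E\|S_j - Y_j\|^2, \qquad F_j(s) = \ent(Y_j + \sqrt{s}\,G).
\]
The function $F_j$ is nondecreasing. Lemma~\ref{lem:smooth} shows that an algorithm can lower it
only by accepting more error. The entropy comparison in its proof is the tool of Wu, Wang and Deng
\citep[Section~5.1]{wu2026cost}, and we include the argument.

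\begin{lemma}[Smoothed entropy]
\label{lem:smooth}
For every $s > 0$ the following hold.
\begin{enumerate}
\item[(a)] $F_j(s) \le bN\ln 2 + \frac N2\ln(2\pi e s)$.
\item[(b)] If $U_0$ is uniform on a cube, then $F_j(s) \ge \ent(U_0) - V_j/(2s)$.
\item[(c)] If $j \ge 1$ and $U_j \sim \mathcal N(0, vI)$, then $V_j \ge V_{j-1}$ and
  $F_j(s) \ge F_{j-1}(s + v) - (V_j - V_{j-1})/(2s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The difference $F_j(s) - \ent(\sqrt s\,G)$ is the mutual information between $Y_j$ and
$Y_j + \sqrt s\,G$. It is at most the Shannon entropy of $Y_j$, which gives (a).

For the other parts, let $Y$ take finitely many values and let $\E[Z \mid Y] = Y$. Write
$e^{-\varphi}$ for the density of $Y + \sqrt s\,G$. The function $\|y\|^2/(2s) - \varphi(y)$ is the
logarithm of a sum of exponentials of affine functions, so it is convex. Hence
$\varphi(y + z) \le \varphi(y) + \langle\nabla\varphi(y), z\rangle + \|z\|^2/(2s)$. We take
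$y = Y + \sqrt s\,G$ and $z = Z - Y$. The linear term has mean zero, and Gibbs' inequality gives
\begin{equation}
\label{eq:compare}
  \ent(Z + \sqrt s\,G) \le \E\,\varphi(Z + \sqrt s\,G)
  \le \ent(Y + \sqrt s\,G) + \frac{\E\|Z - Y\|^2}{2s}.
\end{equation}
With $Y = Y_j$ and $Z = S_j$ this proves (b), because $\ent(S_j + \sqrt s\,G) \ge \ent(U_0)$.

For (c) we take $Z = Y_{j-1} + U_j = \E[S_j \mid m_{j-1}, U_j]$. Since $m_j$ is a function of
$(m_{j-1}, U_j)$, we have $Y_j = \E[Z \mid m_j]$, and $S_j - Z = S_{j-1} - Y_{j-1}$ is orthogonal to
$Z - Y_j$. Thus $\E\|Z - Y_j\|^2 = V_j - V_{j-1}$. The left-hand side of~\eqref{eq:compare} is now
$F_{j-1}(s + v)$.
\end{proof}

\subsection{The summation bound}

\begin{proposition}[Running sums]
\label{prop:sum}
Suppose that a streaming algorithm with at most $2^{bN}$ memory states reads
$x_1, \dots, x_T \in [-1,1]^N$ and outputs $\hat S$ with $\E\|\hat S - \sum_t x_t\|^2 \le ND^2$ for
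every input, where $D > 0$. Then
\[
  b \ge \log_2\frac TD + \log_2\min\Bigl\{\sqrt T,\ \frac TD\Bigr\} - C .
\]
\end{proposition}

\begin{proof}
We build a random input and bound the entropy that the algorithm can lose at each scale. The input
opens with $\lceil T/4\rceil$ equal vectors whose sum $U_0$ is uniform on $[-T/4, T/4]^N$, so that
$\ent(U_0) = N\ln(T/2)$.

Put $q = \min\{\sqrt T/4,\ T/(1024D)\}$. If $q < 1$, we fill the rest of the input with zeros and fix
a seed whose average squared error is at most $ND^2$. Then $V_0 \le ND^2$, and parts (a) and (b) of
Lemma~\ref{lem:smooth} with $s = D^2$ give $b \ge \log_2(T/D) - C$. This is enough, because
$\min\{\sqrt T, T/D\} < 1024$. From now on $q \ge 1$.

\emph{The input.} Let $J = \lfloor\log_2 q\rfloor$, $n = 4^J$ and $\sigma = 2D/2^J$. Then
$n \le T/16$ and $2^JD \le T/1024$. For $0 \le k \le J$ we put
\[
  s_k = 4^k\sigma^2, \qquad \ell_k = \bigl\lceil (k + 2)\sqrt{3s_k}\,\bigr\rceil, \qquad
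  p_k = 2^{-3k/2}\Big/\sum_{i=0}^{J} 2^{-3i/2}.
\]
Thus $s_J = n\sigma^2 = 4D^2$ and $\frac12 2^{-3k/2} \le p_k \le 2^{-3k/2}$. Since
$J + 2 \le 2^{J+1}$ and $\sqrt3\sum_{k \ge 0}(k + 2)2^{-k/2} < 27$, we have
\begin{equation}
\label{eq:lengths}
  \ell_k \le 1 + 7\cdot 2^JD \le T/4, \qquad
  n\sum_k p_k\ell_k \le n + 54\cdot 2^JD \le T/8 .
\end{equation}

We draw independent labels $k_1, \dots, k_n$ from $(p_k)$. Given the labels, we draw independent
$U_j \sim \mathcal N(0, 3s_{k_j}I)$. Block $j$ consists of $\ell_{k_j}$ copies of the vector
$U_j/\ell_{k_j}$, with each coordinate clipped to $[-1,1]$. We append block $j$ if the earlier blocks
have total length at most $T/4$, and we write $\tau \le n$ for the number of blocks appended.
By~\eqref{eq:lengths} their total length is at most $T/2$, and we pad with zeros to length $T$.
Markov's inequality and~\eqref{eq:lengths} give $\tau = n$ with probability at least $1/2$, hence
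$\nu = \E\tau \ge n/2$.

\emph{The error budget.} We fix a seed whose average squared error on this input is at most $ND^2$.
Given the labels, the memory states at the ends of the blocks are as in Lemma~\ref{lem:smooth}. We
define $V_j$ and $F_j$ given the labels, with the unclipped sums $S_j$. They depend only on
$k_1, \dots, k_j$, and all expectations below are over the labels.

A standard normal variable loses a mean square of at most $e^{-a^2/2}$ when it is clipped to
$[-a, a]$, in the sense that this bounds the second moment of the part removed. The part removed from
a block with label $k$ therefore has mean zero and a second moment per coordinate of at most
$3s_ke^{-(k+2)^2/2} \le \sigma^2/2$. These parts are independent given the labels. The output is a
function of $m_\tau$ given the labels, and $Y_\tau$ is the best such estimate of $S_\tau$, so
\begin{equation}
\label{eq:budget}
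  \E V_\tau \le 2ND^2 + Nn\sigma^2 = \tfrac32 Ns_J .
\end{equation}

\emph{One scale.} Fix $k < J$ and put $g_{j,k} = F_j(s_{k+1}) - F_j(s_k) \ge 0$. Since
$s_k + 3s_k = s_{k+1}$ and $F_{j-1}$ is nondecreasing, Lemma~\ref{lem:smooth}(c) gives
\[
  F_j(s_k) \ge F_{j-1}(s_k) + \mathbf 1\{k_j = k\}\, g_{j-1,k} - \frac{V_j - V_{j-1}}{2s_k}.
\]
We sum over $1 \le j \le \tau$ and apply Lemma~\ref{lem:smooth}(b) at $j = 0$ to obtain
\begin{equation}
\label{eq:telescope}
  \sum_{j=1}^{\tau}\mathbf 1\{k_j = k\}\, g_{j-1,k}
  \le F_\tau(s_k) - \ent(U_0) + \frac{V_\tau}{2s_k}.
\end{equation}
Because $\sqrt{3s_i} \le \ell_i/2$ for every $i$, each coordinate of $S_\tau$ has second moment at
most $T^2/48 + T^2/16$. Each coordinate of $Y_\tau + \sqrt{s_k}\,G$ then has second moment at most
$T^2/4$. The Gaussian bound on entropy gives
$F_\tau(s_k) - \ent(U_0) \le \frac N2\ln(2\pi e) \le \frac32N$.

We write $\langle a\rangle = \nu^{-1}\E\sum_{j=0}^{\tau-1}a_j$ for the average of a sequence over the
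starts of the blocks. The label $k_j$ is independent of the earlier labels, which determine both
$g_{j-1,k}$ and the event $j \le \tau$. The left-hand side of~\eqref{eq:telescope} thus has mean
$p_k\nu\langle g_{\cdot,k}\rangle$. With~\eqref{eq:budget} and $s_J/s_k = n4^{-k} \ge 4$ this gives
\[
  p_k\,\nu\,\langle g_{\cdot,k}\rangle \le \tfrac32N + \tfrac34Nn4^{-k} \le \tfrac98Nn4^{-k},
  \qquad\text{hence}\qquad
  \langle g_{\cdot,k}\rangle \le \tfrac92N\,2^{-k/2}.
\]

\emph{All scales.} These bounds sum to less than $16N$, so
$\langle F(s_0)\rangle \ge \langle F(s_J)\rangle - 16N$. Since $V_j \le V_\tau$ and $\tau \le 2\nu$,
the bound~\eqref{eq:budget} gives $\langle V\rangle \le 3Ns_J$. By Lemma~\ref{lem:smooth}(b),
$\langle F(s_J)\rangle \ge N\ln(T/2) - \frac32N$. Lemma~\ref{lem:smooth}(a) at $s_0 = \sigma^2$ now
yields
\[
  b\ln 2 \ge \ln\frac{T}{2\sigma} - 19 = \ln\frac{2^JT}{4D} - 19,
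\]
and $2^J \ge q/2 \ge 2^{-11}\min\{\sqrt T, T/D\}$.
\end{proof}

The exponent $3/2$ in $p_k$ could be any number strictly between $1$ and $2$. It must exceed $1$ for
the long blocks to occupy only a bounded share of the stream. It must be below $2$ for the losses
$\langle g_{\cdot,k}\rangle$ to be summable. Because the labels are random, the algorithm cannot
prepare for a long block before it starts.

\subsection{The lower bounds for a head}
\label{sec:reduction}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:head}]
We use $r$ rank-one writes to add an arbitrary matrix. After transposing if necessary, $d = r$. Let
$Q$ be the orthogonal $r \times r$ matrix of the discrete cosine transform. Its entries are at most
$\sqrt{2/r}$ in absolute value, so the rows $q_1, \dots, q_r$ of $\sqrt{r/2}\,Q$ lie in $[-1,1]^r$.

Fix $\lambda\Delta_t = x \le \varepsilon^2$ and put $n = \lfloor 1/(rx)\rfloor \ge 1/(2rx)$. In
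$H_{nr}$, the write of step $t$ has the known coefficient
$\kappa_t = (1 - e^{-x})e^{-x(nr - t)}$, which is at least $\kappa = x/6$. Given matrices
$X_1, \dots, X_n \in [-1,1]^{P \times r}$, we spend $r$ steps on each. At step $t = (i-1)r + j$ we
take $B_t = q_j$, and we take $u_t$ to be $\kappa/\kappa_t$ times column $j$ of $X_i$. Then
\begin{equation}
\label{eq:embed}
  H_{nr} = \kappa\sqrt{r/2}\,\Bigl(\sum_{i=1}^n X_i\Bigr)Q .
\end{equation}
An algorithm with accuracy $\varepsilon$ therefore sums $n$ vectors in $[-1,1]^N$ with
$D = \varepsilon/(\kappa\sqrt{r/2})$. Both $n/D$ and $\sqrt n$ are at least
$1/(17\varepsilon\sqrt r)$, and Proposition~\ref{prop:sum} gives $b \ge 2\Lambda - C$.

For storage, let $U_0$ be uniform on $[-1,1]^{P \times r}$. The matrix $U_0Q/\sqrt{2r}$ is an average
of $r$ admissible writes, so it lies in $\cK$. Storing it with accuracy $\varepsilon$ gives
$V_0 \le 2rN\varepsilon^2$ for some seed. Parts (a) and (b) of Lemma~\ref{lem:smooth} with
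$s = r\varepsilon^2$ give $b \ge \Lambda - C$.
\end{proof}

\subsection{A matching algorithm}
\label{sec:algorithm}

Stochastic rounding sends a number to one of its two neighbours in a grid, with the probabilities
that preserve its mean. For a grid of spacing $\gamma$ its variance is at most $\gamma^2/4$. Our
algorithm combines this rounding with sampled tokens and a short buffer. It needs the following
count, which we prove in Appendix~\ref{app:count}.

\begin{lemma}[Grid points near the states]
\label{lem:count}
If $0 < \gamma\sqrt r \le 1$, then at most $(50/(\gamma\sqrt r))^N$ points of $\gamma\mathbb Z^{N}$
lie within sup-norm distance $\gamma$ of $\cK$.
\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:head}]
Rounding to the nearest point of $\varepsilon\mathbb Z^N$ gives $\bstore \le \Lambda + 6$. For the
stream we put $\omega = \varepsilon^2/9$ and $\gamma = \omega\sqrt r$, and we replace the tokens by
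updates of the fixed weight $\omega$, which we call ticks.

At step $t$ we draw a Poisson number of ticks with mean $\lambda\Delta_t/\omega$. Each tick has its
own independent sign vectors $\bar u$ and $\bar B$ with means $u_t$ and $B_t$, and it acts on a
matrix by $X \mapsto (1 - \omega)X + \omega\,\bar u\bar B^{\top}$. The memory holds a grid point
$Z \in \gamma\mathbb Z^N$, initially $0$, and a list of fewer than $r$ ticks. We append the new ticks
one at a time. Whenever the list reaches length $r$, we apply it to $Z$, project the result onto
$\cK$, round each entry stochastically to $\gamma\mathbb Z$ and empty the list. The estimate
$\hat H_t$ is $Z$ with the listed ticks applied.

There are at most $2^{r(P + d)} \le 4^N$ lists. By Lemma~\ref{lem:count} there are at most
$(200/(\omega r))^N = (1800/(r\varepsilon^2))^N$ memory states, so $b \le 2\Lambda + 11$.

Let $X_t \in \cK$ be the result of applying all ticks up to step $t$ exactly, starting from $0$. In
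the accumulated time $\sum_s\lambda\Delta_s$ the ticks form a Poisson process of rate $1/\omega$.
Consider one entry, and let $c$ be the corresponding entry of the current write. Its mean $\mu$ and
variance $v$ start at $0$ and satisfy
\[
  \dot\mu = c - \mu, \qquad
  \dot v = -(2 - \omega)\,v + \omega\,(\mu^2 - 2\mu c + 1) \le -v + 4\omega .
\]
The first equation reproduces~\eqref{eq:head}. Hence $\E X_t = H_t$ and
$\E\|X_t - H_t\|^2 \le 4N\omega$.

We now condition on the ticks. Let $a_i$ be the mean squared distance between $Z$ and the exact
result of the ticks just after the $i$th rounding. Each tick multiplies their difference by
$1 - \omega$. The projection does not increase its norm, because the exact result lies in $\cK$, and
the rounding is unbiased. Thus $a_i \le (1 - \omega)^{2r}a_{i-1} + N\gamma^2/4$. Since
$\omega r \le 1/2$, we have $1 - (1 - \omega)^{2r} \ge \omega r$, which gives $a_i \le N\omega/4$. The
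listed ticks only shrink the difference further. By the triangle inequality,
$(\E\|\hat H_t - H_t\|^2)^{1/2} \le \frac52\sqrt{N\omega} \le \sqrt N\varepsilon$ for every $t$.
\end{proof}

\section{From the cell to a network}
\label{sec:network}

We now round each cell separately after every step, as serving systems do. A grid is here a finite
subset of $[-1,1]$ that contains $0$ and $\pm1$ and has gaps of at most $\gamma$. This includes
floating-point formats. For an integer $b \ge 2$, the uniform grid of $2^b - 1$ points has
$\gamma \le 2^{2-b}$. Each rounding uses a fresh random number.

\subsection{The rounded cell}

The rounded cell $\tilde h_t$ starts at $0$ and rounds $(1 - w_t)\tilde h_{t-1} + w_tc_t$
stochastically. Lemma~\ref{lem:round} compares it with the exact cell driven by the same
coefficients, which may depend on earlier roundings.

\begin{lemma}[Rounded cell]
\label{lem:round}
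For every $\theta \in \R$ we have $\E e^{\theta(\tilde h_t - h_t)} \le \Gamma e^{2\gamma\theta^2}$
with $\Gamma = t + 1$. We may take $\Gamma = 1$ if the coefficients are independent of the random
numbers of the cell, and $\Gamma = \Delta_{\mathrm{hi}}/\Delta_{\mathrm{lo}}$ if the timescale always
lies in $[\Delta_{\mathrm{lo}}, \Delta_{\mathrm{hi}}]$.
\end{lemma}

\begin{proof}
We show that the exponential of the error $e_t = \tilde h_t - h_t$ obeys a convex recursion. If
$|\theta| > 1/\gamma$, the claim follows from $|e_t| \le 2$, so let $|\theta| \le 1/\gamma$. We have
$e_t = (1 - w_t)e_{t-1} + \xi_t$, where the rounding error $\xi_t$ satisfies $|\xi_t| \le \gamma$ and
has mean zero given everything that precedes it. The number being rounded lies within $2w_t$ of the
grid point $\tilde h_{t-1}$. The conditional variance of $\xi_t$ is the product of the distances to
the two neighbours, so it is at most $2\gamma w_t$.

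Put $\Phi_t = e^{\theta e_t}$ and $A = e^{2\gamma\theta^2}$. The inequality $e^y \le 1 + y + y^2$ for
$|y| \le 1$ and the weighted inequality of arithmetic and geometric means give
\[
  \E[\Phi_t \mid \text{past}, w_t, c_t] \le \Phi_{t-1}^{\,1 - w_t}A^{w_t}
  \le (1 - w_t)\,\Phi_{t-1} + w_tA .
\]
Since $\Phi_0 = 1$, this gives $\E\Phi_t \le (t + 1)A$. If the coefficients are independent of the
random numbers, we condition on them and obtain $\E\Phi_t \le A$. If
$w_t \in [w_{\mathrm{lo}}, w_{\mathrm{hi}}]$, we obtain
$\E\Phi_t \le Aw_{\mathrm{hi}}/w_{\mathrm{lo}}$, and
$w_{\mathrm{hi}}/w_{\mathrm{lo}} \le \Delta_{\mathrm{hi}}/\Delta_{\mathrm{lo}}$ by concavity of
$1 - e^{-x}$.
\end{proof}

For $\Gamma = 1$, expanding at $\theta = 0$ gives $\E e_t^2 \le 4\gamma$. Plain stochastic rounding
thus has accuracy $\varepsilon$ at every length with $2\log_2(1/\varepsilon) + 5$ bits per cell. By
Theorem~\ref{thm:head}, no algorithm saves more than $\log_2 r + C$ of them.

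\subsection{The network theorem}

A network of $L$ stages and width $W$ starts from an embedding $z^0_t$ of the tokens. Stage $i$
computes a vector $z^i_t$ with at most $W$ coordinates from the vectors
$Z_s = (z^0_s, \dots, z^{i-1}_s)$ with $s \le t$. We compare an exact run with a rounded run on the
same tokens, and we mark the rounded run with a tilde. For the stage in question we put
$\delta_s = \|Z_s - \tilde Z_s\|_\infty$. Each stage is of one of three kinds, with a common constant
$K$.

\begin{itemize}
\item A local stage satisfies $\|z^i_t - \tilde z^i_t\|_\infty \le \sum_{0 \le j < t}K_j\delta_{t-j}$
  for constants $K_j \ge 0$ with $\sum_jK_j \le K$.
\item In a scan stage each coordinate is a cell, which the rounded run rounds stochastically. Its
  equilibrium $c_t \in [-1,1]$ and its log-timescale $\ln\Delta_t$ are functions of $Z_t$, and each
  differs between the runs by at most $K\delta_t$.
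\item In an attention stage each coordinate is a softmax average over $s \le t$ of values in
  $[-1,1]$. The value at $s$ differs between the runs by at most $K\delta_s$, and its logit by at
  most $K(\delta_t + \delta_s)/2$.
\end{itemize}

Stacks of Mamba, Mamba-2, attention and feed-forward blocks with normalised inputs have this form. A
normalisation with a positive offset is Lipschitz, and its output lies in a bounded set in both runs.
The projections, convolutions, activations and gates that follow are Lipschitz on bounded sets. The
map $\ln\mathrm{softplus}$ is $1$-Lipschitz \citep[Lemma~6]{humphries2026log}, so $K$ does not
involve a floor.

The network runs in open loop if the tokens are fixed in advance. It runs in closed loop if each
token may depend in any way on the earlier roundings. This covers generation, and it covers an
adversary who sees the stored state. In both cases the exact run reads the tokens that actually
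occur. Let $R \in [1, \infty]$ bound the ratio $\Delta_{\mathrm{hi}}/\Delta_{\mathrm{lo}}$ of every
cell and the ratio of any two weights in one softmax, over all inputs.

\begin{theorem}[Network bound]
\label{thm:network}
Let $T \le \infty$. Put $\Gamma = 1$ in open loop and $\Gamma = \min(T + 1, R)$ in closed loop, and
suppose that $\Gamma < \infty$. For every $t \le T$ and every $p \ge p_0 = \log_2(4W\Gamma)$,
\[
  \bigl(\E\|z^L_t - \tilde z^L_t\|_\infty^p\bigr)^{1/p} \le 3L\,(1 + 10K)^{L-1}\sqrt{\gamma p}.
\]
\end{theorem}

\begin{proof}
We carry a bound on all moments through the stages. We write $|X|_p = (\E|X|^p)^{1/p}$. Suppose that
the input of a stage satisfies $|\delta_s|_p \le \sigma\sqrt p$ for all $s \le T$ and $p \ge p_0$. We
show that the sup-norm error of its output then satisfies the same bound with
$10K\sigma + 3\sqrt\gamma$ in place of $\sigma$. The input of the next stage satisfies it with
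$(1 + 10K)\sigma + 3\sqrt\gamma$, and the theorem follows from $\sigma = 0$ at the first stage. For a
local stage the claim is Minkowski's inequality.

\emph{An averaging inequality.} Fix one coordinate of a scan or attention stage. Let $y_t$ be its
value in the exact run, and let $y'_t$ be the value that this stage would compute from $\tilde Z$
without rounding. Let $\eta_s$ be the absolute change of the equilibrium or value at $s$, and let
$\rho_s$ be that of the log-timescale or logit. We claim that
\begin{equation}
\label{eq:average}
  |y_t - y'_t| \le \sum_{s \le t}\pi_sf_s, \qquad f_s = \eta_s + 2(e^{\rho_s} - 1),
\end{equation}
where $\pi_s \ge 0$ and $\sum_s\pi_s \le 1$, and the weights $\pi_s$ belong to the exact run.

For a cell this is the step of Humphries and Midgley. Their Lemma~2 gives
$|w_s - \tilde w_s| \le (e^{\rho_s} - 1)w_s$. Together with
\[
  y_s - y'_s = (1 - w_s)(y_{s-1} - y'_{s-1}) + w_s(c_s - \tilde c_s)
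    + (\tilde w_s - w_s)(y'_{s-1} - \tilde c_s)
\]
it gives~\eqref{eq:average} with $\pi_s = w_s\prod_{s < k \le t}(1 - w_k)$.

For attention, $\pi$ is the exact softmax. The perturbed softmax $\tilde\pi$ is the normalisation of
$(\pi_se^{\pm\rho_s})_s$ for some signs. Normalising moves this vector in $\ell_1$ by
$|1 - \sum_s\pi_se^{\pm\rho_s}|$. Hence $\|\tilde\pi - \pi\|_1 \le 2\sum_s\pi_s(e^{\rho_s} - 1)$,
which gives~\eqref{eq:average}.

\emph{Removing the dependence.} There are deterministic $\mu_s \ge \pi_s$ with
$\sum_s\mu_s \le \Gamma$. In open loop $\mu = \pi$ will do. In closed loop, $\mu_s = 1$ has total mass
at most $T$. For a total mass of at most $R$, we take
$\mu_s = w_{\mathrm{hi}}(1 - w_{\mathrm{lo}})^{t-s}$ for a cell and $\mu_s = R/t$ for attention.
Jensen's inequality now gives $|y_t - y'_t|^p \le \sum_s\mu_sf_s^p$.

Put $a = K\sigma\sqrt p$ and suppose first that $a \le 1/2$. Since $k! \ge k^{k/2}$,
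\[
  |e^{\rho_s} - 1|_p \le \sum_{k \ge 1}\frac{|\rho_s|_{kp}^k}{k!}
  \le \sum_{k \ge 1}\frac{a^kk^{k/2}}{k!} \le 2a .
\]
Thus $|f_s|_p \le 5a$ and $\E|y_t - y'_t|^p \le \Gamma(5a)^p$. The maximum of $|y_t - y'_t|$ over the
coordinates has $p$-norm at most $(W\Gamma)^{1/p}\,5a \le 10a$. If $a > 1/2$, the same bound follows
from $|y_t - y'_t| \le 2$.

\emph{The new rounding errors.} In a scan stage it remains to bound $e = \tilde y_t - y'_t$.
Lemma~\ref{lem:round} applies with our $\Gamma$, because in open loop the coefficients of this stage
depend only on the random numbers of earlier stages. We use
$|x|^p \le (p/\theta)^p\exp(-p)(\exp(\theta x) + \exp(-\theta x))$ with $\theta^2 = p/(4\gamma)$, which
gives $\E|e|^p \le 2\Gamma\,(2\sqrt{\gamma p})^p\exp(-p/2)$. Since $(2W\Gamma)^{1/p} \le 2$, the maximum
of $|e|$ over the coordinates has $p$-norm at most $3\sqrt{\gamma p}$.
\end{proof}

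The output error is thus $O(2^{-b/2})$ at every length. If the output is a vector of logits, then by
Hoeffding's lemma the Kullback--Leibler divergence between the two predictions is at most half the
squared sup-norm error. Its mean is $O(2^{-b})$ at every position. This agrees with the flat
divergence curves measured under stochastic rounding by Khilar \citep{khilar2026dither}.

Closing the loop changes only $p_0$, and dividing $\gamma$ by the same factor restores the bound. The
cost is at most $\log_2(1 + \frac12\log_2R)$ bits. For the softplus map on the box $[-48, 2]$ used
in~\citep{humphries2026log}, the floor is about $10^{-21}$ and $R < 2^{71}$, so the cost is below six
bits.

\subsection{Stronger guarantees}
\label{sec:stronger}

Theorem~\ref{thm:network} also controls all steps at once. For finite $T$ and $0 < \zeta < 1$ we take
$p = \log_2(4W(T + 1)/\zeta)$. By Markov's inequality and a union bound, with probability at least
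$1 - \zeta$ every output up to length $T$ is within
\[
  6L\,(1 + 10K)^{L-1}\sqrt{\gamma\log_2\bigl(4W(T + 1)/\zeta\bigr)}
\]
of the exact one. This holds in closed loop and without a floor. For a fixed network, accuracy and
$\zeta$, it needs $\log_2\log_2T + O(1)$ bits per cell. A deterministic algorithm for one head can
round to the nearest multiple of $\varepsilon/T$, which needs $\log_2T + O(1)$ bits per cell. Both
orders are necessary (Appendix~\ref{app:strong}).

\begin{proposition}[All steps at once]
\label{prop:strong}
There is an absolute constant $c > 0$ with the following property. Consider a head with $d = 1$, and
let $T$ be large enough in terms of $N$. Suppose that on every input of length $T$, with probability
at least $1/2$, all entries of all estimates of an algorithm are within $1/30$ of the state. Then
$b \ge c\log_2\log_2T$. If the algorithm is deterministic, then $b \ge c\log_2T$.
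\end{proposition}

In particular, no deterministic rounding rule or dither has a worst-case guarantee of this kind at
every length with a fixed number of bits.

\section{The delta rule}
\label{sec:delta}

A head of Gated DeltaNet \citep{yang2025gated} updates a $P \times d$ state from $H_0 = 0$ by
\begin{equation}
\label{eq:delta}
  H_t = \alpha_tH_{t-1}\bigl(I - \beta_tk_tk_t^{\top}\bigr) + \beta_tv_tk_t^{\top},
\end{equation}
where $\alpha_t, \beta_t \in [0,1]$, $\|k_t\| = 1$ and $v_t \in [-1,1]^P$. In a Mamba cell, a write of
size $w$ comes with forgetting of size $w$. In~\eqref{eq:delta}, a key with a component $\theta$ along
some direction writes an amount $\theta$ there but erases only a fraction $\theta^2$.
Theorem~\ref{thm:delta} shows that no algorithm can make up for this difference.

\begin{theorem}[Delta rule]
\label{thm:delta}
Let $d \ge 2$, $T \ge 4d$ and $0 < \varepsilon \le 1$.
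\begin{enumerate}
\item[(i)] The number $b$ of bits per cell needed for accuracy $\varepsilon$ up to length $T$
  satisfies
  \[
    \Bigl(1 - \frac1d\Bigr)\log_2\frac{T}{d\varepsilon} - C \le b \le \log_2\frac T\varepsilon + 2 .
  \]
\item[(ii)] If~\eqref{eq:accuracy} is relaxed to the relative guarantee
  $\E\|\hat H_t - H_t\|^2 \le \varepsilon^2(N + \|H_t\|^2)$, then still
  $b \ge (1 - \frac1d)(\frac12 - C\varepsilon)\log_2(T/d) - C$.
\end{enumerate}
The lower bounds hold with $\beta_t = 1$ and with any constant gate
$\alpha_t = \alpha \in [1 - 1/T, 1]$.
\end{theorem}

\begin{proof}
For the upper bound, convexity shows that each step raises the squared norm of a row of $H_t$ by at
most $1$. All entries therefore lie in $[-\sqrt T, \sqrt T]$. After each step we clip to this interval
and round stochastically to a grid of at most $4T/\varepsilon$ points with gaps of at most
$2\varepsilon/\sqrt T$. Neither the update nor the clipping increases the norm of the error, and each
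rounding adds at most $N\varepsilon^2/T$ to its mean square.

For the lower bounds we make the first $d - 1$ columns compute a sum. Put
$n = \lfloor T/(2d)\rfloor \ge 2$, and let $\mathbf e_1, \dots, \mathbf e_d$ be the standard basis.
Suppose that column $d$ is zero and let $j < d$. We apply the key
$n^{-1/2}\mathbf e_j + (1 - 1/n)^{1/2}\mathbf e_d$ with a value $v$, and then the key $\mathbf e_d$ with
the value $0$. After these two steps column $d$ is zero again. Column $j$ has been multiplied by
$\alpha^2(1 - 1/n)$ and has gained $\alpha n^{-1/2}v$, and every other column has been multiplied by
$\alpha^2$.

A round does this once for each $j < d$, and we run $n$ rounds. Since $\alpha^T \ge 1/4$ and
$(1 - 1/n)^n \ge 1/4$, each value enters its column of the final state with a known coefficient of at
least $\kappa = 1/(16\sqrt n)$. We rescale the values as in Section~\ref{sec:reduction}. For any
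$X_1, \dots, X_n \in [-1,1]^{P \times (d-1)}$, this produces the final state
\begin{equation}
\label{eq:delta-sum}
  H = \Bigl[\ \kappa\sum_{i=1}^nX_i \quad 0\ \Bigr].
\end{equation}
The sum has $N' = P(d - 1) \ge N/2$ coordinates, and accuracy $\varepsilon$ gives it with
$D = 23\varepsilon\sqrt n$. Proposition~\ref{prop:sum} yields $bN/N' \ge \log_2(n/\varepsilon) - C$,
which proves (i). We prove (ii) from~\eqref{eq:delta-sum} in Appendix~\ref{app:relative}.
\end{proof}

Part (ii) shows that the growth does not come only from large states. Its inputs give a final state
of mean square at most $1$ per cell, so adaptive scales do not remove it. In terms of the floor, a
delta-rule head with $1 - \alpha = 1/T$ needs a number of bits proportional to
$\log(1/(1 - \alpha))$, whereas the number for a Mamba head stays bounded as its floor tends to zero.

\section{Related work}
\label{sec:related}

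\paragraph{Recurrent states in low precision.}
Weng et al.~\citep{weng2026lost} and Qin and Shao \citep{qin2026stall} trace failures of hybrid models
to updates that rounding to nearest discards, and they repair them with stochastic rounding. Nazari et
al.~\citep[Proposition~3]{nazari2026quantizing} express the error through past rounding errors and
products of decays, and note that the cross terms vanish under stochastic rounding. Khilar
\citep{khilar2026dither} analyses dithers for a constant write without decay, and gives the stationary
variance $\sigma^2/(1 - a^2)$ for a decay $a$ and independent errors of variance $\sigma^2$. Cheng et
al.~\citep[Theorem~2]{cheng2026labor} bound the error of one recurrence under common inputs. These
results analyse particular quantisers, whereas our lower bounds apply to all of them. Rounding less
often is the idea behind the methods of Liou et al.~\citep{liou2026replay} and Haller et
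al.~\citep{haller2026pace}. Section~\ref{sec:algorithm} applies it to ticks in place of tokens, which
removes the dependence on the floor.

\paragraph{Stochastic rounding.}
That the variance of a stochastically rounded update is proportional to the size of the update is
used by Li et al.~\citep{li2017quantized} for training with quantised weights. It is the first step of
Lemma~\ref{lem:round}. Updating a small register with a small probability goes back to Morris
\citep{morris1978counting}. The deterministic inequality for a cell in Theorem~\ref{thm:network} is
due to Humphries and Midgley \citep{humphries2026log}. What we add is its propagation through depth
with random errors, and the treatment of the closed loop.

\paragraph{Lower bounds on memory.}
Leighton and Rivest \citep{leighton1986estimating} show that a machine with $m$ states and no clock
estimates the bias of a coin with mean squared error of order $1/m$ at best. This resembles our factor
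of two, but for a single coin that factor disappears once the machine has a clock
\citep{wu2026cost}. Proposition~\ref{prop:sum} shows that it survives for arbitrary inputs, even with a
clock and joint coding. Wu, Wang and Deng \citep{wu2026cost} determine the risk of streaming Gaussian
mean estimation up to constant factors, and their method is the nearest to ours. We use their
potential, and the random holding times are new.

Braverman, Garg and Woodruff \citep{braverman2020coin} prove that estimating a sum of $n$ random signs
needs $\Omega(\log n)$ bits, also per sum when there are many, and Braverman et
al.~\citep{braverman2024multipass} extend this to several passes. Aden-Ali et
al.~\citep{adenali2022amortized} prove a direct sum theorem for approximate counters, and Wang
\citep{wang2024counting} treats deterministic counters. These direct sum bounds determine the number
of bits up to a constant factor, which cannot distinguish $\Lambda$ from $2\Lambda$.

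\section{Limitations}
\label{sec:limitations}

Our lower bounds concern the worst input to a head and the accuracy of its whole state. A trained
model may never produce these inputs, and it may read only a few directions of the state.
Theorem~\ref{thm:delta} is therefore compatible with the success of stochastic rounding on trained
Gated DeltaNet models \citep{qin2026stall}.

We have not optimised the constants. The proof of the lower bound in Theorem~\ref{thm:head} loses about
$50$ bits, so it fixes how the error scales but does not rule out a particular $8$-bit or $16$-bit
format. The algorithm of Section~\ref{sec:algorithm} is designed for memory alone, and we do not claim
that its projection can be computed quickly. The constant of Theorem~\ref{thm:network} is a product of
Lipschitz bounds and grows exponentially with the depth. We report no experiments.

Theorem~\ref{thm:network} rounds only the stored states, on fixed grids. It assumes that each update is
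computed exactly before it is rounded, and that the rounding probabilities are exact. Hardware that
drops increments or probabilities below a threshold needs a floor above that threshold. The theorem
does not cover discontinuous routing between experts or complex transitions.

\section{Conclusion}
\label{sec:conclusion}

A Mamba head can be run at every length in a fixed amount of memory, and up to an additive constant per
cell that amount is twice the memory of one stored state (Theorem~\ref{thm:head}). Stochastic rounding
reaches the resulting order of error, and it does so for whole networks and during generation
(Theorem~\ref{thm:network}). The guarantee needs randomness (Proposition~\ref{prop:strong}), and it fails
for the delta rule, where a write need not be matched by forgetting (Theorem~\ref{thm:delta}).

We do not know whether the doubly logarithmic cost of the closed loop is necessary when accuracy is
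required at only one step. It also remains open which conditions on the keys of a trained delta-rule
model restore a memory bound that is independent of the length.

\begin{thebibliography}{99}
\small

\bibitem{adenali2022amortized}
I.~Aden-Ali, Y.~Han, J.~Nelson and H.~Yu.
On the amortized complexity of approximate counting. arXiv:2211.03917, 2022.

\bibitem{braverman2020coin}
M.~Braverman, S.~Garg and D.~P. Woodruff.
The coin problem with applications to data streams. In \emph{FOCS}, 2020.

\bibitem{braverman2024multipass}
M.~Braverman, S.~Garg, Q.~Li, S.~Wang, D.~P. Woodruff and J.~Zhang.
A new information complexity measure for multi-pass streaming with applications.
arXiv:2403.20283, 2024.

\bibitem{cheng2026labor}
K.~Cheng, X.~Xu, Y.~Chen, Y.~Wang, Y.~Liu, J.~Zhang, J.~Jiang and Z.~Lin.
How do recurrent and attention layers divide labor in hybrid language models?
arXiv:2612.01267, 2026.

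\bibitem{dao2024ssd}
T.~Dao and A.~Gu.
Transformers are SSMs: Generalized models and efficient algorithms through structured state space
duality. In \emph{ICML}, 2024.

\bibitem{gu2023mamba}
A.~Gu and T.~Dao.
Mamba: Linear-time sequence modeling with selective state spaces. In \emph{COLM}, 2024.

\bibitem{haller2026pace}
P.~Haller, F.~Laitenberger and A.~Akbik.
PACE: Periodic and channel-aligned encoding of four-bit recurrent states. arXiv:2610.29545, 2026.

\bibitem{humphries2026log}
J.~Humphries and D.~Midgley.
A log-timescale perturbation bound for selective state space models at every sequence length.
arXiv:2611.21952, 2026.

\bibitem{khilar2026dither}
S.~C. Khilar.
Low-discrepancy dither for quantized recurrent state caches. arXiv:2609.39185, 2026.

\bibitem{leighton1986estimating}
F.~T. Leighton and R.~L. Rivest.
Estimating a probability using finite memory.
\emph{IEEE Transactions on Information Theory}, 32(6):733--742, 1986.

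\bibitem{li2017quantized}
H.~Li, S.~De, Z.~Xu, C.~Studer, H.~Samet and T.~Goldstein.
Training quantized nets: A deeper understanding. In \emph{NeurIPS}, 2017.

\bibitem{liou2026replay}
Z.-W. Liou, H.~Nover, A.~Naik, A.~Skliar, I.~Shovkun, I.~Shahaf and T.~Dao.
ReplaySSM: Cache SSM inputs, not state. arXiv:2610.13778, 2026.

\bibitem{morris1978counting}
R.~Morris.
Counting large numbers of events in small registers.
\emph{Communications of the ACM}, 21(10):840--842, 1978.

\bibitem{nazari2026quantizing}
P.~Nazari, N.~Tumma, D.~Rus and T.~K. Rusch.
Quantizing recurrent language models is easier than you think. arXiv:2611.01864, 2026.

\bibitem{pisier1981maurey}
G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'analyse fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{qin2026stall}
Y.~Qin and M.~Shao.
Cannot forget, cannot stop: Rounding to nearest stalls the recurrent state of hybrid reasoning models.
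arXiv:2612.29580, 2026.

\bibitem{wang2024counting}
Y.~Wang.
Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149, 2024.

\bibitem{weng2026lost}
Y.~Weng, X.~Chen and C.~Liu.
Lost in rounding: bf16 recurrent state makes hybrid reasoning models think longer.
arXiv:2611.12127, 2026.

\bibitem{wu2026cost}
Z.~Wu, Z.~Wang and M.~Deng.
The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

\bibitem{yang2025gated}
S.~Yang, J.~Kautz and A.~Hatamizadeh.
Gated delta networks: Improving Mamba2 with delta rule. In \emph{ICLR}, 2025.

\end{thebibliography}

\appendix

\section{The remaining proofs}
\label{app:proofs}

\subsection{Counting grid points}
\label{app:count}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
We use Maurey's sampling argument \citep{pisier1981maurey} and then compare volumes. Each $H \in \cK$ is
the mean of a random sign matrix $uB^{\top}$. The average of $r$ independent copies has mean squared
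distance at most $N/r$ from $H$. Hence $\cK$ is covered by balls of radius $\sqrt{N/r}$ around the
averages of $r$ such matrices, and there are at most $2^{r(P + d)} \le 4^N$ of these.

The cubes of side $\gamma$ centred at the grid points in question have disjoint interiors. Since
$\gamma \le r^{-1/2}$, they lie in the union of the balls of radius $3\sqrt{N/r}$ with the same centres.
A ball of radius $a\sqrt N$ in $\R^N$ has volume at most $(a\sqrt{2\pi e})^N$. The number of cubes is
therefore at most $(12\sqrt{2\pi e}/(\gamma\sqrt r))^N$, and $12\sqrt{2\pi e} < 50$.
\end{proof}

\subsection{All steps at once}
\label{app:strong}

We use Theorem~1.7 of Wang \citep{wang2024counting}. It gives an absolute constant $c_0 > 0$ such that,
for $n \ge 3N$, a deterministic streaming algorithm with a clock that reads $n$ vectors in $\{0,1\}^N$
and estimates every coordinate of their sum to within $n/3$ needs at least $n^{c_0N}$ memory states.

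\begin{proof}[Proof of Proposition~\ref{prop:strong}]
We cut the stream into windows of $n + 1$ steps, with $B_t = 1$ throughout. The first step of a window
has $\lambda\Delta_t = 4$ and $u_t = 0$, and it leaves every entry at most $e^{-4}$ in absolute value.
The other steps have $\lambda\Delta_t = 1/n$ and carry $n$ vectors in $\{0,1\}^N$, rescaled as in
Section~\ref{sec:reduction} so that each has the coefficient $1/(6n)$ at the end of the window. An
estimate of that state within $1/30$ gives every coordinate of the sum to within
$6n(1/30 + e^{-4}) < n/3$.

Suppose that $n \ge 3N$ and $b < c_0\log_2n$. By Wang's theorem, for every seed and every memory state
at the start of a window, at least one of the $2^{nN}$ inputs of the window makes the algorithm fail.
With $n = T - 1$ this proves the deterministic bound. For the randomised bound we take
$n = \lfloor\log_2T/(2N)\rfloor$ and draw the windows independently and uniformly. The algorithm then
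survives all of them with probability at most $(1 - T^{-1/2})^{\lfloor T/(n+1)\rfloor}$, which is below
$1/2$ for large $T$. Hence $b \ge c_0\log_2n \ge \frac12c_0\log_2\log_2T$ once $T$ is large enough.
\end{proof}

\subsection{The delta rule with relative accuracy}
\label{app:relative}

\begin{proof}[Proof of Theorem~\ref{thm:delta}(ii)]
We use increments of one size and telescope as Wu, Wang and Deng \citep{wu2026cost} do. Let $U_0 = 0$,
and let $U_1, \dots, U_n$ be standard Gaussian in $\R^{N'}$. In~\eqref{eq:delta-sum} we take $X_i$ to be
$\sqrt\varepsilon\,U_i$ with each coordinate clipped to $[-1,1]$. The $X_i$ are independent with mean
zero, so $\E\|H\|^2 \le \kappa^2nN' \le N'$. For some seed, the final estimate therefore has average
squared error at most $3\varepsilon^2N'$. Dividing its first $d - 1$ columns by
$\kappa\sqrt\varepsilon$ gives an estimate of $S_n$, and allowing for the clipping we obtain
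\[
  V_n \le \frac{6\varepsilon N'}{\kappa^2} + 2nN'e^{-1/(2\varepsilon)} \le C\varepsilon nN' .
\]

We apply Lemma~\ref{lem:smooth} in dimension $N'$, with at most $2^{bN}$ memory states. Here
$F_0(s) = \frac{N'}2\ln(2\pi es)$. Using part (c) $j$ times, with $s = 1, \dots, j$, and then part (a)
with $s = 1$, gives
\[
  bN\ln2 \ge \frac{N'}2\ln(j + 1) - \sum_{i=1}^j\frac{V_i - V_{i-1}}{2(j - i + 1)} .
\]
We average over $1 \le j \le n$. The increments $V_i - V_{i-1}$ are nonnegative, so
\[
  bN\ln2 \ge \frac{N'}2(\ln n - 1) - \frac{V_n(1 + \ln n)}{2n}
  \ge N'\Bigl(\bigl(\tfrac12 - C\varepsilon\bigr)\ln n - C\Bigr).
\]
The claim follows from $N'/N = 1 - 1/d$ and $T/(4d) \le n \le T/d$.
\end{proof}

\end{document}
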